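# Lax-Oleinik-type formulas and algorithms for high-dimensional optimal control problems of Stäckel type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few Hamilton-Jacobi equations with state-dependent Hamiltonians have explicit representation formulas that stay valid after characteristics cross. We give such a formula for every Hamiltonian of Stäckel type with positive coefficients whose one-dimensional parts are continuous, and convex and coercive in the momentum. It uses only one-dimensional integrals and finite-dimensional optimization, and it allows coupled dynamics, nonconvex running costs, control bounds and singular arcs. The key fact is that Jacobi's separation of variables is exact for all trajectories, and not only for extremals.

For Lipschitz data on a compact box, with bounded controls and a separable initial cost, we compute the global optimum at a cost that is exponential only in a numerical rank of the off-diagonal blocks of the Stäckel matrix. For banded matrices the cost is polynomial in the dimension, the bounds on the data and the reciprocal of the tolerance. It is quasi-polynomial for the least action between two points in a potential $\langle x,F(A+xx^T)x\rangle$ that is bounded below, with $F$ Lipschitz, and for the geodesic distance on an ellipsoid. Without the rank condition, evaluating the solution is NP-hard.

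## 1 Introduction

Many problems in trajectory planning, mechanics and network control ask for the cheapest way to reach a given state at a given time. For a terminal position $x$ and a horizon $t>0$, the problem reads
$$
V(x,t)=\inf\left\{\int_0^tL(\gamma(s),\dot\gamma(s))\,ds+\Phi(\gamma(0)) : \gamma(t)=x\right\}. \tag{1}
$$
The trajectory $\gamma$ is absolutely continuous, and the running cost $L$ may take the value $+\infty$ to express control constraints. Under standard assumptions [1], $V$ is the viscosity solution of the Hamilton-Jacobi partial differential equation (HJ PDE)
$$
\partial_tV+H(x,\nabla_xV)=0,\qquad V(\cdot,0)=\Phi, \tag{2}
$$
where $H(x,\cdot)$ is the convex conjugate of $L(x,\cdot)$. Let $V(x,t;u)$ be the infimum of the integral in (1) over trajectories from $u$ to $x$. Then
$$
V(x,t)=\inf_u\{V(x,t;u)+\Phi(u)\}, \tag{3}
$$
so an explicit expression for $V(x,t;u)$ gives a Lax-Oleinik-type formula.

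The first difficulty is the dependence of $H$ on the state. Without it, the Hopf and Lax-Oleinik formulas lead to fast solvers [9]. Chen, Darbon and Meng [5, 6] found exact formulas for certain state-dependent Hamiltonians, which become sums of one-dimensional Hamiltonians after an affine change of variables. More general representations either integrate the characteristic equations inside an optimization problem [7, 23] or optimize over whole trajectories [18].

The second difficulty is the dimension. Grids grow exponentially with it. The general representations avoid grids, but when their optimization problems are nonconvex they give no efficient way to find the global optimum.

A sum of one-dimensional Hamiltonians is the simplest case of the separation of variables of Jacobi [17] and Stäckel [21], which also covers strongly coupled systems. See [2, 4] for modern accounts. That theory produces local smooth solutions and extremal trajectories. It does not say which extremal is optimal, and it does not cover nonsmooth Hamiltonians such as those in [5]. The closest global result that we know is the determination by Itoh and Kiyohara [15] of the cut loci of ellipsoids and certain Liouville manifolds.

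In this paper, we ask whether separation of variables yields the value function itself, and whether it overcomes the curse of dimensionality. We prove the following.

- Theorem 1 gives an exact formula for $V(x,t;u)$, for all endpoints and horizons, for every Stäckel Hamiltonian satisfying the continuity, positivity, convexity and coercivity assumptions (A1)–(A3) below. No convexity in the state is needed. The formula of [5] is the case of the identity matrix.
- Theorem 2 computes the global optimum in $\Theta^{O(r)}$ operations, for Lipschitz data on a compact box, bounded controls and a separable initial cost. Here $\Theta$ bounds the dimension, the data and the reciprocal of the tolerance, and $r$ is an off-diagonal numerical rank of the Stäckel matrix.
- Theorem 3 gives the bound $\exp(O(\log^3\Theta))$ for the potentials $\langle x,F(A+xx^T)x\rangle$ that separate in elliptic coordinates, when $F$ is Lipschitz and the potential is bounded below.
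- Proposition 2 shows that the problem of Theorem 2 is NP-hard when $r$ is unrestricted.

Several ingredients have precedents. Giving each coordinate its own clock is classical for extremals, and it is also used for multi-armed bandits [19]. The one-dimensional integrals are lengths in the intrinsic metric of weak KAM theory [10]. Averaging a determinant row by row is familiar from complementarity theory [22]. Our dynamic program is a continuous relative of the one in [8], and the rank bound for elliptic coordinates is the expansion behind the fast multipole method [13]. The step that we believe to be new is Lemma 2, which joins arbitrary one-dimensional curves into a trajectory of the coupled system.

Section 2 derives the analytical solutions. Section 3 presents the algorithms and the hardness result, and Section 4 lists open questions. The longer error analyses are in the Appendix.

## 2 Analytical solutions

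Let $I_1,\dots,I_n\subseteq\mathbb R$ be intervals, and require all trajectories to stay in $Q=\prod_iI_i$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Fix $\omega\in\mathbb R^n$. A Hamiltonian is of *Stäckel type* if
$$
H(x,p)=\sum_{i=1}^ng_i(x)K_i(x_i,p_i),\qquad\text{where}\quad\sum_{i=1}^ng_i(x)\,\sigma_i(x_i)=\omega. \tag{4}
$$
We assume the following throughout.

- **(A1)** Each $\sigma_i\colon I_i\to\mathbb R^n$ is continuous. The *Stäckel matrix* $S(x)$, whose $i$-th row is $\sigma_i(x_i)$, is invertible for all $x\in Q$.
- **(A2)** The coefficients $g_i(x)$ determined by (4) are positive on $Q$.
- **(A3)** Each $K_i\colon I_i\times\mathbb R\to\mathbb R$ is continuous, and $K_i(y,p)$ is convex in $p$ and tends to $+\infty$ as $|p|\to\infty$.

With $L_i(y,v)=\sup_p\{pv-K_i(y,p)\}$, the running cost is
$$
L(x,v)=\sum_{i=1}^ng_i(x)\,L_i\!\left(x_i,\frac{v_i}{g_i(x)}\right). \tag{5}
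$$
By (A3), $L_i$ is lower semicontinuous and convex in $v$. Uniformly for $y$ in a compact set, it is bounded below, superlinear in $v$, and bounded for small $|v|$.

The class contains the following examples.

1. The problems of [5] have $S=\mathrm{Id}$, $\omega=(1,\dots,1)$ and $K_i(y,p)=\max\{a_ip,-b_ip\}-y^2/2$.
2. The choice $K_i=p^2/2-U_i(y)$ gives, locally, every Hamiltonian of the form kinetic plus potential energy that separates in orthogonal coordinates [21, 2].
3. Suppose that node $i$ of a network receives an external flow $\omega_i>0$ and sends a fraction $\psi_{ik}(x_i)\ge0$ of its throughput to node $k$, where $\psi_{ik}$ is continuous and $\sum_k\psi_{ik}<1$. The throughputs $g_i$ solve (4) with $S=\mathrm{Id}-\psi$. Then (5) describes nodes whose states change, and whose costs accrue, in proportion to their throughput.

Our results concern the value function (1). It is the unique continuous viscosity solution of (2) if, for instance, $Q=\mathbb R^n$, $\Phi$ is continuous, $g$ is bounded and locally Lipschitz, and $L_i$ is locally Lipschitz on $\mathbb R\times[-b_i,a_i]$ and $+\infty$ elsewhere [1, Theorem III.3.17].

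### 2.1 One-dimensional case

In this subsection, we fix a coordinate and drop its index. A *local curve* from $u$ to $x$ is an absolutely continuous map $y\colon[-T,0]\to I$ with $y(-T)=u$ and $y(0)=x$. Its duration $T\ge0$ is free. Its cost and its moment vector are
$$
J(y)=\int_{-T}^0L(y,\dot y)\,d\tau,\qquad Z(y)=\int_{-T}^0\sigma(y)\,d\tau\in\mathbb R^n.
$$

Let $R\subseteq I$ be a compact interval containing $u$ and $x$. We call $\alpha\in\mathbb R^n$ *admissible on $R$* if
$$
\langle\sigma(y),\alpha\rangle\ge\min_pK(y,p)=-L(y,0)\qquad\forall y\in R.
$$
In that case, define $p^\pm=p^\pm(y,\alpha)$ by
$$
[p^-,p^+]=\{p: K(y,p)\le\langle\sigma(y),\alpha\rangle\}.
$$
The functions $p^+$ and $-p^-$ are bounded and upper semicontinuous in $y\in R$, and concave in $\alpha$. Let $N(y)=1$ between $u$ and $x$, and $N(y)=2$ on the rest of $R$. Define
$$
W(\alpha;R)=\int_u^x\frac{p^++p^-}{2}\,dy+\int_RN\,\frac{p^+-p^-}{2}\,dy. \tag{6}
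$$

Let $\pi$ be the unit-speed path that visits $u,\min R,\max R,x$ in this order if $u\le x$, and $u,\max R,\min R,x$ otherwise. Then $W$ is the integral of $\max\{p^+\pi',p^-\pi'\}$ along $\pi$. In particular, $W$ is concave in $\alpha$.

A *timing* of $\pi$ is a pair $(\rho,\mu)$. Here $\rho$ is a positive measurable function of arc length with finitely many values, and $\mu$ is a nonnegative measure on $R$ with finite support. A timing defines the local curve that follows $\pi$ at speed $1/\rho$ and pauses for the time $\mu(\{y\})$ on its first visit to $y$. For this curve,
$$
J=\int\rho\,L(\pi,\pi'/\rho)+\int L(y,0)\,d\mu,\qquad Z=\int\rho\,\sigma(\pi)+\int\sigma\,d\mu. \tag{7}
$$
Let $\mathcal C(R)$ be the set of $(z,c)\in\mathbb R^n\times\mathbb R$ such that some timing has $Z=z$ and $J\le c$.

**Lemma 1.**

(i) *If $\alpha$ is admissible on $R$, then every local curve from $u$ to $x$ with range $R$ satisfies $J+\langle\alpha,Z\rangle\ge W(\alpha;R)$.*

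(ii) *The set $\mathcal C(R)$ is nonempty and convex. The infimum of $c+\langle\alpha,z\rangle$ over it equals $W(\alpha;R)$ if $\alpha$ is admissible on $R$, and $-\infty$ otherwise.*

*Proof.* Fenchel's inequality at $p^+$ and at $p^-$ gives
$$
L(y,v)+\langle\sigma(y),\alpha\rangle\ge\max\{p^+v,p^-v\}=\frac{p^++p^-}{2}\,v+\frac{p^+-p^-}{2}\,|v|.
$$
Integrate along the curve. The first term on the right gives the first integral in (6). The curve visits almost every $y\in R$ at least $N(y)$ times, so by the area formula the second term gives at least the second integral. This proves (i).

The timings form a convex set. In (7), $Z$ is linear in $(\rho,\mu)$, and $J$ is convex because the perspective of a convex function is convex. A large constant $\rho$ has finite cost. Hence $\mathcal C(R)$ is nonempty and convex.

If $\alpha$ is not admissible, then $L(y,0)+\langle\sigma(y),\alpha\rangle<0$ at some $y\in R$. Long pauses at this point show that the infimum is $-\infty$.

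Now let $\alpha$ be admissible. Fix $y\in R$ and put $e=\langle\sigma(y),\alpha\rangle$. We claim that
$$
\inf_{\rho>0}\rho\,\big(L(y,\pm1/\rho)+e\big)=\pm p^\pm. \tag{8}
$$
Take the plus sign, the other case being symmetric, and let $q$ be the infimum. It is finite, and $q\ge p^+$ by Fenchel's inequality. For $v>0$ we have $qv-L(y,v)\le e$ by the definition of $q$. For $v\le0$ we have $qv-L(y,v)\le p^+v-L(y,v)\le e$. Thus $K(y,q)\le e$, which gives $q\le p^+$.

The function minimized in (8) is convex in $\rho$ and finite for large $\rho$, so rational values suffice. Enumerate the positive rationals, starting with a large one, and at each point of $\pi$ choose the best of the first $k$. By monotone convergence, these timings, with $\mu=0$, satisfy $J+\langle\alpha,Z\rangle\to W(\alpha;R)$ as $k\to\infty$. Together with (i), this proves (ii). ∎

### 2.2 Separation of the high-dimensional problem

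A trajectory $\gamma$ defines one clock for each coordinate,
$$
\tau_i(s)=-\int_s^tg_i(\gamma(s'))\,ds',
$$
and hence $n$ local curves $y_i=\gamma_i\circ\tau_i^{-1}$. By (5) and (4),
$$
\sum_iJ_i(y_i)=\int_0^tL(\gamma,\dot\gamma)\,ds,\qquad\sum_iZ_i(y_i)=t\omega. \tag{9}
$$
The next lemma gives the converse. If the local curves are chosen independently, the second identity in (9) alone forces all $n$ coupled clocks to run out at the same moment. We extend local curves to $\mathbb R$ by constants.

**Lemma 2.** *Let $t>0$, and let $y_i\colon[-T_i,0]\to I_i$ be local curves ending at $x_i$. Let $\kappa$ be the maximum of $\|S^{-1}\|$ on the product of their ranges. There are $C^1$ functions $\tau_i$ on $[0,t]$, with $\dot\tau_i>0$ and $\tau_i(t)=0$, such that the trajectory $\gamma_i=y_i\circ\tau_i$ satisfies*
$$
\int_0^tL(\gamma,\dot\gamma)\,ds=\sum_i\int_{\tau_i(0)}^0L_i(y_i,\dot y_i)\,d\tau, \tag{10}
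$$
*and*
$$
\|\tau(0)+T\|\le\kappa\,\Big\|\sum_iZ_i(y_i)-t\omega\Big\|. \tag{11}
$$

*Proof.* The system
$$
\dot\tau_i=g_i\big(y_1(\tau_1),\dots,y_n(\tau_n)\big),\qquad\tau_i(t)=0, \tag{12}
$$
has a bounded, continuous and positive right-hand side. By Peano's theorem it has a solution on $[0,t]$. Since $\dot\gamma_i=g_i(\gamma)\dot y_i(\tau_i)$, a change of variables in (5) gives (10).

In the same way, (4) gives $\sum_i\int_{\tau_i(0)}^0\sigma_i(y_i)\,d\tau=t\omega$. Therefore
$$
\sum_iZ_i(y_i)-t\omega=\sum_i\int_{-T_i}^{\tau_i(0)}\sigma_i(y_i)\,d\tau=\bar S^{\,T}\big(\tau(0)+T\big),
$$
where
$$
\bar S=\int_{[0,1]^n}S(\xi(\theta))\,d\theta,\qquad\xi_i(\theta)=y_i\big(-T_i+\theta_i(\tau_i(0)+T_i)\big).
$$
Row $i$ of $S(\xi(\theta))$ depends only on $\theta_i$, and minors are multilinear in the rows. By Fubini's theorem, each minor of $\bar S$ is the integral of the corresponding minor of $S(\xi(\theta))$.

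Since $Q$ is connected, $\det S$ has a constant sign. Hence $\det\bar S\neq0$, and Cramer's rule gives
$$
\bar S^{-1}=\frac{\int S(\xi(\theta))^{-1}\det S(\xi(\theta))\,d\theta}{\int\det S(\xi(\theta))\,d\theta}.
$$
This is an average of matrices of norm at most $\kappa$, which proves (11). ∎

**Proposition 1.** *Assume (A1)–(A3). For $u,x\in Q$ and $t>0$,*
$$
V(x,t;u)=\inf\Big\{\sum_iJ_i(y_i): y_i\text{ is a local curve from }u_i\text{ to }x_i,\ \ \sum_iZ_i(y_i)=t\omega\Big\}.
$$
*Any minimizer on the right gives an optimal trajectory through (12).*

*Proof.* By (9), each trajectory gives feasible local curves of the same cost. Conversely, for feasible local curves, (11) gives $\tau(0)=-T$. The trajectory of Lemma 2 then starts at $u$, and by (10) it has the same cost. ∎

### 2.3 General high-dimensional case

Let $R=\prod_iR_i\subseteq Q$ be a compact box containing $u$ and $x$. Let $\mathcal A(R)$ be the convex set of all $\alpha$ that are admissible on every $R_i$. With $W_i$ given by (6) for the $i$-th coordinate, define
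$$
D(R)=\sup_{\alpha\in\mathcal A(R)}\Big\{\sum_{i=1}^nW_i(\alpha;R_i)-t\langle\omega,\alpha\rangle\Big\}. \tag{13}
$$
This is a concave maximization in $n$ variables. The vector $\alpha$ plays the role of Jacobi's separation constants, and the box records the turning points.

**Theorem 1.** *Assume (A1)–(A3). For all $u,x\in Q$ and $t>0$,*
$$
V(x,t;u)=\inf_RD(R), \tag{14}
$$
*where $R$ ranges over the compact boxes in $Q$ that contain $u$ and $x$. Consequently, for any initial cost $\Phi\colon Q\to\mathbb R$, the value $V(x,t)$ is the infimum of $D(R)+\Phi(u)$ over $u$ and $R$.*

*Proof.* Let $\gamma$ be a trajectory from $u$ to $x$, and let $R_i$ be the range of $\gamma_i$. By (9) and Lemma 1(i), its cost is at least $D(R)$. It remains to prove $V(x,t;u)\le D(R)$ for each $R$ with $D(R)<+\infty$.

First, we show that $\mathcal A(R)$ is nonempty. By multilinearity of the determinant, any matrix whose $i$-th row lies in the convex hull of $\sigma_i(R_i)$, for each $i$, is invertible. Hence the origin is not in the compact convex hull of $\bigcup_i\sigma_i(R_i)$. So there is $\alpha_0$ with
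$$
\langle\sigma_i(y),\alpha_0\rangle\ge1\qquad\forall y\in R_i,\ \forall i. \tag{15}
$$
A large multiple $\alpha_1$ of $\alpha_0$ lies in $\mathcal A(R)$. In particular, $D(R)$ is finite.

Next, we show that $(t\omega,D(R))$ lies in the closure of the convex set $\mathcal C=\sum_i\mathcal C_i(R_i)$. Otherwise, some $(\alpha,\beta)$ satisfies
$$
\inf_{(z,c)\in\mathcal C}\{\beta c+\langle\alpha,z\rangle\}>\beta D(R)+t\langle\alpha,\omega\rangle.
$$
We have $\beta\ge0$, since $c$ can be increased freely in $\mathcal C$. By Lemma 1(ii), $c+\langle\alpha_1,z\rangle$ is bounded below on $\mathcal C$. Adding a small multiple of $(\alpha_1,1)$ to $(\alpha,\beta)$ therefore keeps the strict inequality, and after rescaling we may assume $\beta=1$. Lemma 1(ii) then shows that $\alpha\in\mathcal A(R)$ and that
$$
\sum_iW_i(\alpha;R_i)-t\langle\omega,\alpha\rangle>D(R).
$$
This contradicts (13).

Thus there are local curves $y_i^k$ in $R_i$, from $u_i$ to $x_i$, with
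$$
\sum_iZ_i(y_i^k)\to t\omega,\qquad\limsup_k\sum_iJ_i(y_i^k)\le D(R).
$$
By (15), their durations are bounded by some $T^*$, and we may assume $T_i^k\to T_i$. Extending $y_i^k$ by a constant to $[-T^*,0]$ adds $(T^*-T_i^k)L_i(u_i,0)$ to its cost.

The costs are bounded and $L_i$ is superlinear. Hence a subsequence converges uniformly, with derivatives converging weakly in $L^1$. The limit $y_i$ equals $u_i$ on $[-T^*,-T_i]$. Integral functionals whose integrands are lower semicontinuous, bounded below and convex in the velocity are lower semicontinuous under this convergence [14].

Subtracting the cost of the extension, we find that the restrictions of the $y_i$ to $[-T_i,0]$ satisfy $\sum_iZ_i(y_i)=t\omega$ and $\sum_iJ_i(y_i)\le D(R)$. Proposition 1 now gives (14), and (3) gives the last statement. ∎

To recover the formula of [5], take $n=1$, $K=\max\{ap,-bp\}-y^2/2$ and $u,x\ge0$ with $u-bt\le x\le u+at$. For $R=[l,\max\{u,x\}]$ with $l\ge0$, the problem (13) is
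$$
\sup_{\alpha\ge-l^2/2}\left\{\frac{u^3-l^3}{6b}+\frac{x^3-l^3}{6a}+\alpha\Big(\frac{u-l}{b}+\frac{x-l}{a}-t\Big)\right\}.
$$
It is smallest at $l=\max\{0,(au+bx-abt)/(a+b)\}$, which gives the cubic expressions of [5]. Their singular arc is a pause at the point where the constraint on $\alpha$ is active.

**Corollary 1.** *Assume (A1)–(A3).*

(i) *Suppose that $Q=\mathbb R^n$, that all $\sigma_i$ and $K_i$ are $1$-periodic in $y$, and that $|x_i-u_i|\ge1$ for all $i$. Then $V(x,t;u)=D(R^0)$, where $R^0$ is the box with opposite corners $u$ and $x$. Thus $V(x,t;u)$ is the value of a single concave maximization.*

(ii) *If $K_i$ is even in $p$ for some $i$, then $V(x,t;u)$ is unchanged when $u_i$ and $x_i$ are exchanged.*

*Proof.* In (i), $\mathcal A(R)$ does not depend on $R$, and $W_i$ is nondecreasing in $R_i$. In (ii), the first integral in (6) vanishes, and the second is symmetric in $u_i$ and $x_i$. ∎

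Part (ii) is a global form of Ivory's lemma on the diagonals of a coordinate box [16]. It applies to the true minimum, even when optimal trajectories leave the box or are not unique.

### 2.4 Elliptic coordinates

Let $A=\operatorname{diag}(A_1,\dots,A_n)$, and let $F\colon\mathbb R\to\mathbb R$ be continuous. On $\mathbb R^n$, consider
$$
L(x,v)=\tfrac12\|v\|^2+U(x),\qquad U(x)=\langle x,F(A+xx^T)\,x\rangle. \tag{16}
$$
The choice $F(\lambda)=\lambda$ gives Garnier's quartic potential $\langle x,Ax\rangle+\|x\|^4$. In general, $U$ is nonconvex and couples all coordinates. It is even in each coordinate.

We recall the classical separation of (16) [17, 20]. Assume $A_1<\dots<A_n$, put $A_{n+1}=+\infty$, and let $x\in(0,\infty)^n$. The eigenvalues $\lambda_i\in(A_i,A_{i+1})$ of $A+xx^T$ are the roots of
$$
\sum_k\frac{x_k^2}{\lambda-A_k}=1, \tag{17}
$$
and $x\mapsto\lambda$ is a diffeomorphism onto $\prod_i(A_i,A_{i+1})$. The unit eigenvectors are
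$$
q_i=\sqrt{g_i}\,(\lambda_i-A)^{-1}x,\qquad\text{where}\quad\frac1{g_i}=\sum_k\frac{x_k^2}{(\lambda_i-A_k)^2}. \tag{18}
$$
We have $\langle x,q_i\rangle=\sqrt{g_i}$ and $\nabla\lambda_i=2\sqrt{g_i}\,q_i$. Expanding $\dot x$ and $x$ in the basis $(q_i)$ gives
$$
\|\dot x\|^2=\sum_i\frac{\dot\lambda_i^2}{4g_i},\qquad U=\sum_ig_iF(\lambda_i),\qquad\sum_i\frac{g_i}{\lambda_i-A_k}=1\quad\forall k. \tag{19}
$$
Thus (16) has the form (5) in the coordinates $\lambda$, with
$$
S_{ik}=\frac1{\lambda_i-A_k},\qquad\omega=(1,\dots,1),\qquad L_i(y,v)=\frac{v^2}{8}+F(y).
$$
The matrix $(\sqrt{g_i}\,S_{ik}x_k)$ is orthogonal, so $S$ is invertible and $\|S^{-1}\|\le\|x\|^2$.

Let $u,x\in(0,\infty)^n$. Replacing $\gamma_k$ by $\max\{|\gamma_k|,\beta\}$ and letting $\beta\downarrow0$ shows that trajectories in the open orthant suffice. Theorem 1 therefore gives
$$
V(x,t;u)=\inf_R\,\sup_\alpha\left\{\sum_i\int_{R_i}N_i(y)\sqrt{\frac12\Big(F(y)+\sum_k\frac{\alpha_k}{y-A_k}\Big)}\;dy-t\sum_k\alpha_k\right\}.
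$$
Here $R_i\subset(A_i,A_{i+1})$ contains $\lambda_i(u)$ and $\lambda_i(x)$, and $\alpha$ must make the radicand nonnegative on each $R_i$.

## 3 Efficient algorithms

The outer minimization in (14) is nonconvex in general. However, by Proposition 1 the coordinates interact only through one linear constraint on their moment vectors. We use this to find the global optimum. The costs below count real arithmetic operations, comparisons and evaluations of the data.

### 3.1 Stäckel matrices of small width

In addition to (A1)–(A3), we assume the following, where $\varepsilon$ is the error tolerance.

- **(B1)** Each $I_i$ is compact, and $\Phi(u)=\sum_i\Phi_i(u_i)$. For some $a_i,b_i>0$, the function $L_i$ is Lipschitz on $I_i\times[-b_i,a_i]$ and equals $+\infty$ for other velocities.
- **(B2)** The number $\Theta\ge2$ bounds $n$, $t$, $1/\varepsilon$, $\|\omega\|$, $\max_Q\|S^{-1}\|$, the lengths of the $I_i$, and $a_i^{\pm1},b_i^{\pm1}$. It also bounds the supremum norms and Lipschitz constants of $\sigma_i$, $\Phi_i$ and $L_i$ on their domains.

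Let $\Pi_k$ be the orthogonal projection of $\mathbb R^n$ onto its first $k$ coordinates. We say that $S$ has *width $r\ge1$ at precision $\delta$* if for each $k$ there is a subspace $E_k\subseteq\mathbb R^n$ of dimension at most $r$ such that, for all $y\in I_i$,
$$
\operatorname{dist}\big((\mathrm{Id}-\Pi_k)\sigma_i(y),E_k\big)\le\delta\quad(i\le k),\qquad
\operatorname{dist}\big(\Pi_k\sigma_i(y),E_k\big)\le\delta\quad(i\ge k). \tag{20}
$$
If $S_{ik}=0$ for $|i-k|>w$, then $S$ has width $2w+1$ at precision $0$. Even in this case, each $g_i$ may depend on all $n$ coordinates.

The algorithm builds the local curves one after another, backward from their endpoints, and keeps an approximation $z$ of the accumulated moment vector.

**Algorithm 1.** *Inputs:* the data, bases of the subspaces $E_k$, and a step $h>0$.

1. Let $Y_k=(x_k+h^2\mathbb Z)\cap I_k$. Let $\mathcal Z_k$ be a lattice $h^2$-net of $\{t\Pi_k\omega+z: z\in E_k,\ \|z\|\le\Theta^6\}$.
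2. Create a source, a sink, and the nodes $(k,j,y,z)$ with $1\le k\le n$, $0\le j\le\Theta^3/h$, $y\in Y_k$ and $z\in\mathcal Z_k$.
3. Join the source to $(1,0,x_1,z)$ at zero cost if $\|z\|\le\Theta^6h$.
4. Join $(k,j,y,z)$ to $(k,j+1,y',z')$ at cost $hL_k(y,v)$ if $v=(y-y')/h\in[-b_k,a_k]$ and $\|z'-z-h\sigma_k(y)\|\le\Theta^6h^2$.
5. Join $(k,j,y,z)$ to $(k+1,0,x_{k+1},z')$ at cost $\Phi_k(y)$ if $\|z'-z\|\le\Theta^6h$. For $k=n$, join it to the sink at cost $\Phi_n(y)$ if $\|z-t\omega\|\le\Theta^6h$.
6. Output the length of a shortest path in this acyclic graph, and the polygonal local curves through its positions.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), (B1) and (B2), and suppose that $S$ has width $r$ at precision $\Theta^{-2C}$. Then Algorithm 1 with $h=\Theta^{-C}$ computes $V(x,t)$ within $\varepsilon$ in $\Theta^{O(r)}$ operations. Its local curves define, through (12), a feasible trajectory of cost at most $V(x,t)+\varepsilon$.*

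*With three more entries in each node, the same holds when the cost includes a term $\sum_k\Psi_k(\min\gamma_k,\max\gamma_{k-1})$. Here each $\Psi_k$ is bounded by $\Theta$ and $\Theta$-Lipschitz, and $\Psi_1$ has only its first argument.*

*Proof.* See Appendix A.1. ∎

For a fixed bandwidth, the cost is polynomial in $\Theta$, however many local minima the problem has. Minima of several separable initial costs can be treated one at a time by the min-plus technique, as in [5].

### 3.2 Potentials that separate in elliptic coordinates

The Stäckel matrix of Section 2.4 is dense and is singular on the coordinate hyperplanes. Still, away from these hyperplanes its width is only polylogarithmic. In the next result, the entries of $A$ may coincide and the endpoints may lie in different orthants.

**Theorem 3.** *Consider (16) with $A$ diagonal. Let $\Theta\ge2$ bound $n$, $\|A\|$, $\|u\|$, $\|x\|$, $t$, $1/t$, $1/\varepsilon$, $|F(0)|$ and the Lipschitz constant of $F$, and assume $U\ge-\Theta$. Then $V(x,t;u)$ can be computed within $\varepsilon$ in $\exp(O(\log^3\Theta))$ operations.*

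*The same holds for $V(x,t)$ with $\Phi(u)=\operatorname{tr}G(A+uu^T)$, provided that $G$ is $\Theta$-Lipschitz, $|G(0)|\le\Theta$ and $\Phi\ge-\Theta$.*

*Proof.* See Appendix A.2. ∎

Jacobi introduced elliptic coordinates to integrate the geodesic equations of an ellipsoid. Theorem 3 also solves the corresponding shortest path problem.

**Corollary 2.** *Let $M\subset\mathbb R^n$, $n\ge2$, be the ellipsoid $\sum_kx_k^2/c_k^2=1$. If $\Theta\ge2$ bounds $n$, $1/\varepsilon$ and all $c_k^{\pm1}$, then the geodesic distance between any two points of $M$ can be computed within $\varepsilon$ in $\exp(O(\log^3\Theta))$ operations.*

*Proof.* See Appendix A.3. ∎

### 3.3 General Stäckel matrices

An exact formula by quadratures does not by itself overcome the curse of dimensionality.

**Proposition 2.** *It is NP-hard to compute $V(x,t)$ within $1/3$ for problems that satisfy (A1)–(A3), (B1) and (B2) with $\Theta$ polynomial in $n$. This holds even when $\Phi=0$ and $S(x)$ is triangular and affine in $x$.*

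*Proof.* Take a graph with edge set $\mathcal E$. Use one coordinate $x_i\in[-1,1]$ for each vertex, and one coordinate $x_{ij}\in[-5,5]$ for each of the two orientations $(i,j)$ of each edge. Let
$$
H(x,p)=\sum_i|p_i|+\sum_{(i,j)}(3+x_i-x_j)\big(|p_{ij}|-x_{ij}\big).
$$
The coefficients are positive, and they solve $g_i=1$ and $g_{ij}-x_ig_i+x_jg_j=3$. These equations have the form (4) with $S=\mathrm{Id}+B(x)$ and $B(x)^2=0$. Hence all the assumptions hold.

Take $x=0$ and $t=1$. The constraint in Proposition 1 reads
$$
T_i=1,\qquad T_{ij}=3+m_i-m_j,\qquad\text{where}\quad m_i=\int_{-1}^0y_i\,d\tau.
$$
The vertex curves have speed at most $1$ and cost nothing, so each $m_i$ ranges freely over $[-\frac12,\frac12]$. The least cost of an edge curve of duration $T\le4$ is $-T^2/2$, attained by $y(\tau)=\tau$. Adding the two orientations of each edge gives
$$
V(0,1)=-9|\mathcal E|-\max_m\sum_{\{i,j\}\in\mathcal E}(m_i-m_j)^2.
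$$
A convex function attains its maximum at a vertex of the cube, so the last maximum is the size of a maximum cut. Computing this integer is NP-hard [12]. ∎

## 4 Conclusion

Under (A1)–(A3), separation of variables turns an optimal control problem of Stäckel type into $n$ one-dimensional problems with one linear constraint. This gives a global Lax-Oleinik-type formula. Under the regularity assumptions of Section 3, the value can be approximated at polynomial cost for banded Stäckel matrices and at quasi-polynomial cost in elliptic coordinates, while the general problem is NP-hard.

The algorithms are worst-case complexity results. Their exponents are large, and we have not implemented them. They also require a fixed initial point or an initial cost that separates in the same coordinates as the Hamiltonian. It remains open whether Theorem 3 can be improved to a polynomial bound, and whether Lemma 2 has an analogue for differential games or stochastic control.

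## Appendix A. Proofs of the complexity results in Section 3

In this appendix, $P$ denotes a power of $\Theta$ with an absolute exponent. It may change from line to line, and it never depends on the small parameters $h,\nu,\beta,\theta$.

### A.1 Proof of Theorem 2

Assume $2\Theta h\le1$ and $\delta\le h^2$. Let $\hat V$ be the length of a shortest path.

**From a trajectory to a path.** Take a feasible trajectory and its local curves $y_k$. Since $\|g\|\le\|S^{-1}\|\|\omega\|\le\Theta^2$, we have $T_k\le\Theta^3$ and $\sum_kT_k\le\Theta^4$. For $0\le j\le\lfloor T_k/h\rfloor$, define the partial moment
$$
\zeta_{k,j}=\sum_{i<k}Z_i(y_i)+\int_{-jh}^0\sigma_k(y_k)\,d\tau.
$$
It is an integral of rows with index $i\le k$. By (9), $t\omega-\zeta_{k,j}$ is an integral of rows with index $i\ge k$. Now
$$
\zeta_{k,j}-t\Pi_k\omega=(\mathrm{Id}-\Pi_k)\zeta_{k,j}-\Pi_k(t\omega-\zeta_{k,j}).
$$
By (20), this vector is within $\Theta^4\delta$ of $E_k$, and its norm is at most $\Theta^5$. Hence some $z_{k,j}\in\mathcal Z_k$ is within $(\Theta^4+1)h^2$ of $\zeta_{k,j}$.

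Define $y_{k,j}\in Y_k$ by rounding
$$
x_k+(1-2\Theta h)\big(y_k(-jh)-x_k\big)
$$
toward $x_k$. It is within $2\Theta^2h+h^2$ of $y_k(-jh)$.

Let $\bar v$ be the mean velocity of $y_k$ on $[-(j+1)h,-jh]$. Then $(y_{k,j}-y_{k,j+1})/h$ is within $2h$ of $(1-2\Theta h)\bar v$. Since $a_k,b_k\ge1/\Theta$, it lies in $[-b_k,a_k]$. Moreover,
$$
\|z_{k,j+1}-z_{k,j}-h\sigma_k(y_{k,j})\|\le2(\Theta^4+1)h^2+\Theta h\,(\Theta h+2\Theta^2h+h^2)\le\Theta^6h^2.
$$
The unused part of each local curve lasts less than $h$, so the tests in steps 3 and 5 are also passed. Thus the nodes $(k,j,y_{k,j},z_{k,j})$ form a path from the source to the sink.

By Jensen's inequality and the Lipschitz bounds, each edge from step 4 costs at most $Ph^2$ more than the corresponding piece of $y_k$. There are at most $\Theta^4/h$ such edges. The unused pieces and the initial costs contribute an error of at most $Ph$. Therefore $\hat V\le V(x,t)+Ph$.

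**From a path to a trajectory.** A shortest path defines polygonal local curves $y_k$ with feasible velocities. Adding the tolerances of its edges gives
$$
\Big\|\sum_kZ_k(y_k)-t\omega\Big\|\le Ph,
$$
and the total cost of these curves, including the $\Phi_k$, is within $Ph$ of $\hat V$.

Lemma 2 gives a feasible trajectory with $\|\tau(0)+T\|\le Ph$. Each local curve is therefore shortened, or prolonged by a pause, by at most $Ph$. Its cost and its initial point change by at most $Ph$. Hence the trajectory costs at most $\hat V+Ph$, and in particular $V(x,t)\le\hat V+Ph$.

**Choice of $h$ and cost.** Choose $C$ so that $h=\Theta^{-C}$ makes both errors at most $\varepsilon/2$. Each $\mathcal Z_k$ has at most $(P/h^2)^r$ points. So the graph has $\Theta^{O(r)}$ nodes and edges, and it can be built and searched in $\Theta^{O(r)}$ operations.

For the last statement, store in each node the running minimum and maximum of the current curve and the maximum of the previous one, and charge $\Psi_k$ in step 5. This multiplies the number of nodes by $\Theta^{O(1)}$. Both constructions above change the extreme values of each curve by at most $Ph$, so the error bounds still hold. ∎

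### A.2 Proof of Theorem 3

We treat $V(x,t;u)$ first, and abbreviate it to $V$. Let $\nu,\beta\in(0,1)$ be small parameters.

**A priori bounds.** By Tonelli's theorem, a minimizer $\gamma$ exists. Comparing it with the straight segment and using $U\ge-\Theta$ gives $\int\|\dot\gamma\|^2\le P$, and hence $\|\gamma\|\le P$. Variations of the time parameter show that $\frac12\|\dot\gamma\|^2-U(\gamma)$ is constant, so $\|\dot\gamma\|\le P$.

Fix a bound $\varrho\le P$ for $\|\gamma\|+\sqrt n$, and let $\mathcal B$ be the centered ball of radius $1+\sqrt{\varrho^2+3\Theta}$.

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm [3, Lemma VII.5.5]. Thus $U$ is $P$-Lipschitz on $\mathcal B$. Sort the $A_k$ and replace $A_k$ by $A_k+k\nu$. This changes $U$ by at most $P\nu$ on $\mathcal B$, and it makes consecutive entries differ by at least $\nu$. All elliptic coordinates below refer to this perturbed matrix.

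For $\xi\in\mathcal B\cap(0,\infty)^n$, let $d_k(\xi)$ be the distance from $A_k$ to the spectrum of $A+\xi\xi^T$. Applying $A+\xi\xi^T-A_k$ to the $k$-th unit vector gives $d_k\le\|\xi\|\xi_k$.

We also have $\xi_k^2/d_k\le1+2\|\xi\|^2/\nu$. This is immediate if $d_k>\nu/2$, and otherwise it follows from (17) at the eigenvalue nearest to $A_k$. So there is a fixed $P_0\le P$ with
$$
\nu\,\xi_k^2/P_0\le d_k(\xi)\le P_0\,\xi_k. \tag{21}
$$

**An auxiliary problem.** Put $\hat\gamma_k=|\gamma_k|+\beta$, and let $\hat u,\hat x$ be the endpoints of $\hat\gamma$. Let $\eta=\nu\beta^2/P_0$. By (21), the elliptic coordinates of $\hat\gamma$ stay in the box $Q$ with sides
$$
I_i=[A_i+\eta,\,A_{i+1}-\eta]\quad(i<n),\qquad I_n=[A_n+\eta,\,A_n+\varrho^2].
$$
A point $\xi$ with coordinates in $Q$ satisfies $\|\xi\|^2=\sum_i(\lambda_i-A_i)\le\varrho^2+3\Theta$. By (18), $g_i^{-1/2}\le P/\eta$ on $Q$. It follows from (19) that the map $\lambda\mapsto\xi$ is $(P/\eta)$-Lipschitz on $Q$, and that $|\dot\lambda_i|/g_i\le P/\eta$ along $\hat\gamma$.

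Consider the Stäckel problem on $Q$ with $L_i=v^2/8+F(y)$, with this last bound as the speed limit, and with terminal position $\lambda(\hat x)$. Let $\Sigma=\{k:u_kx_k<0\}$, and add the penalty
$$
\frac1{\eta\beta}\sum_i|\lambda_i(0)-\lambda_i(\hat u)|+\frac1{\eta\beta}\sum_{k\in\Sigma}\Big(\min_sd_k-P_0\beta\Big)^+.
$$
By interlacing,
$$
\min_sd_k=\min\{\min\lambda_k-A_k,\ A_k-\max\lambda_{k-1}\},
$$
where the second entry is absent for $k=1$. So the penalty has the form allowed in Theorem 2. Let $\hat V$ be the optimal value of this problem.

**Comparison of the values.** The curve $\hat\gamma$ has the same kinetic energy as $\gamma$. For $k\in\Sigma$, the coordinate $\hat\gamma_k$ takes the value $\beta$, so by (21) the penalty vanishes. Hence $\hat V\le V+P(\nu+\beta)$.

Conversely, let $\xi$ be the Cartesian form of an auxiliary trajectory of cost at most $\hat V+\beta$. The potential is at least $-P$ on $\mathcal B$, so the kinetic cost and the penalty of $\xi$ are each at most $P$. Therefore $\|\xi(0)-\hat u\|\le P\beta$, and $\min_sd_k\le P\beta$ for $k\in\Sigma$. By (21), each such $\xi_k$ is at most $\beta':=P\sqrt{\beta/\nu}$ at some time $s_k$.

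Replace every $\xi_k$ by $(\xi_k-\beta')^+$. For $k\in\Sigma$, give this coordinate the sign of $u_k$ before $s_k$ and the sign of $x_k$ afterward. For $k\notin\Sigma$, give it a sign compatible with both $u_k$ and $x_k$. The new curve is absolutely continuous, and its kinetic energy has not increased. Since $U$ is even in each coordinate, its potential cost has changed by at most $P\beta'$.

Its endpoints are within $P\beta'$ of $u$ and $x$. Add an affine function of time to make them exact. When $P\beta'\le1$, the curve stays in $\mathcal B$, and by the Cauchy-Schwarz inequality its cost changes by at most $P\beta'$. Thus
$$
|V-\hat V|\le P\big(\nu+\sqrt{\beta/\nu}\,\big).
$$
Take $\beta=\nu^3$, and take $\nu$ to be a fixed negative power of $\Theta$ small enough that $P\beta'\le1$ and this error is at most $\varepsilon/2$. The auxiliary problem then satisfies (B1) and (B2), for the tolerance $\varepsilon/2$, with a parameter $\Theta'=\Theta^{O(1)}$.

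**The width.** Fix $k<n$. For $i\le k$ and $y\in I_i$, we have $A_{k+1}-y\in[\eta,P]$. Cover this range by $O(\log\Theta)$ intervals of the form $A_{k+1}-y\in[d,2d]$ with $d\ge\eta$. If $y_0$ is the midpoint of one of them and $l>k$, then
$$
\frac1{y-A_l}=\sum_{j\ge0}\frac{(y_0-y)^j}{(y_0-A_l)^{j+1}},\qquad\left|\frac{y_0-y}{y_0-A_l}\right|\le\frac13.
$$
Truncating after $m$ terms shows that, on this interval, $(\mathrm{Id}-\Pi_k)\sigma_i(y)$ is within $\sqrt n\,3^{-m}/\eta$ of the span of $m$ explicit vectors. The same argument applies to $\Pi_k\sigma_i(y)$ for $i\ge k$ and any $k\le n$, because then $y-A_k\in[\eta,P]$.

With $m=O(\log\Theta)$, the matrix $S$ has width $O(\log^2\Theta)$ at precision $(\Theta')^{-2C}$. Theorem 2 now computes $\hat V$ within $\varepsilon/2$ in $\exp(O(\log^3\Theta))$ operations.

**The initial cost.** The function $\Phi=\operatorname{tr}G(A+uu^T)$ equals $\sum_iG(\lambda_i)$. It is even in each coordinate, is $P$-Lipschitz on $\mathcal B$, and changes by at most $P\nu$ when $A$ is perturbed. Since $\Phi\ge-\Theta$, comparison with the constant trajectory gives the same a priori bounds. Now repeat the argument with $\Sigma=\emptyset$ and with $\sum_iG(\lambda_i(0))$ in place of the penalty. Use the signs of $x$ throughout, and correct only the terminal point. ∎

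### A.3 Proof of Corollary 2

Let $d\le\pi\Theta$ be the geodesic distance between $u,x\in M$. Take $A=-\operatorname{diag}(c_k^2)$, and let $\lambda(\xi)$ be the largest eigenvalue of $A+\xi\xi^T$. All other eigenvalues are at most $-\Theta^{-2}$. For $\lambda_0>-\Theta^{-2}$, the level set $\{\lambda=\lambda_0\}$ is the ellipsoid with semi-axes $\sqrt{c_k^2+\lambda_0}$. In particular, $M=\{\lambda=0\}$.

For $0<\theta\le\Theta^{-5}$ and $\Lambda>0$, let
$$
F(y)=\Lambda\big(\theta-\big||y|-\theta\big|\big)^+.
$$
Then $U\ge0$ and $U=0$ on $M$, so $V(x,1;u)\le d^2/2$.

In the shell $|\lambda|\le\theta$, the largest eigenvalue is simple and $U=\frac14\|\nabla\lambda\|^2F(\lambda)$. Along a trajectory in the shell,
$$
\tfrac12\|\dot\gamma\|^2+U(\gamma)\ge|\dot\lambda|\sqrt{F(\lambda)/2}.
$$
Leaving the shell from $M$ therefore costs at least $\frac23\sqrt{\Lambda/2}\,\theta^{3/2}$. With $\Lambda=P/\theta^3$, this exceeds $d^2/2$, so a minimizer stays in the shell.

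The shell lies within distance $\Theta\theta$ of $M$, and $M$ has reach $\min_kc_k^2/\max_kc_k\ge\Theta^{-3}$. Hence the nearest-point projection onto $M$ multiplies the lengths of curves in the shell by at most $(1-\Theta^4\theta)^{-1}$ [11, Theorem 4.8]. It follows that
$$
(1-\Theta^4\theta)\,d\le\sqrt{2V(x,1;u)}\le d.
$$
Take $\theta=\Theta^{-9}$, so that $\Theta^4\theta\,d\le\varepsilon/2$. Theorem 3, applied with a parameter $\Theta^{O(1)}$ and tolerance $\varepsilon^2/8$, then determines $d$ within $\varepsilon$. ∎
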